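\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PR}{\mathcal{P}}
\newcommand{\SR}{\mathcal{S}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\cq}{\hfill$\diamond$\par\medskip}
\newcommand{\dem}{\noindent \underline{Proof} : }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{The sign of stochastic Taylor polynomials: algebraic up to order five, universal at order six in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We ask when a homogeneous combination of iterated Stratonovich integrals of time and of a $d$-dimensional Brownian motion is almost surely nonnegative. Time counts twice in the order. At order two the answer is a lemma from which Buckdahn, Quincampoix, Rainer and Teichmann derived the conditions for stochastic invariance. We prove that, for every $d$, the cone of nonnegative combinations is semialgebraic up to order five and at no higher even order. At order six, when $d$ is large in terms of $k$, every compact convex subset of $\R^k$ is an affine section of this cone, and for large $d$ membership in it is undecidable. The same threshold governs the invariance kernels of nilpotent linear stochastic systems. We also find all $d$ and all even orders for which nonnegativity is explained by integrated squares or by an identity of Artin's type, and we prove an approximate Positivstellensatz for every even order.

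\noindent
\textit{Keywords:} stochastic invariance, invariance kernel, stochastic Taylor expansion, signature, Positivstellensatz, undecidability.

\noindent
\textit{MSC2020:} 60H10, 93E03, 60L10, 14P10, 03D35.

\section{Introduction}
The subject of this note is the set of starting points from which a diffusion respects a constraint. Let $K\subset\R^n$ be closed, let $W$ be a $d$-dimensional Brownian motion, and let $X^x$ solve the Stratonovich system
\begin{equation}\label{sde}
dX_t=\tilde b(X_t)\,dt+\sigma(X_t)\circ dW_t,\qquad X_0=x .
\end{equation}
The {\em invariance kernel} of $K$ (see \cite{au} for the deterministic notion) is
\[
\Inv(K)=\{x\in\R^n:\ P[X^x_t\in K]=1\mbox{ for all }t\geq0\},
\]
and $K$ is called invariant when $\Inv(K)=K$.

Invariance is well understood. Da Prato and Frankowska \cite{df} showed, for $\sigma$ of class $C^{1,1}$, that it is equivalent to invariance for the deterministic system $x'=\tilde b(x)+\sigma(x)v$. Buckdahn, Quincampoix, Rainer and Teichmann \cite{bqrt} based their proof of this fact on a question of sign. If $\varphi$ attains its minimum over $K$ at $x$, and $X^x$ stays in $K$, then the leading term of the stochastic Taylor expansion of $\varphi(X^x_t)-\varphi(x)$ is almost surely nonnegative. By their Lemma 2.1, the nonnegative terms of order two are the processes $\langle AW_t,W_t\rangle+\delta t$ with $A\geq0$ and $\delta\geq0$. This lemma was adapted in \cite{abi} to volatilities that are not Lipschitz; see \cite{cst} for related results and \cite{at} for invariance in infinite dimension.

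Order two suffices when all starting points are tested at once. For a single starting point it does not, since the leading term may have any order. One therefore hopes for a hierarchy of algebraic conditions, one for each order, which would describe $\Inv(K)$ at least when the expansion is finite. We determine exactly where this hierarchy ends.

{\em Up to order five} it exists: the only inequality that constrains the iterated integrals is Bessel's. {\em At order six} it fails for every $d$, and for large $d$ it fails completely. Given $k$, there is a $d$ for which the cone of nonnegative terms of order six has {\em every} compact convex subset of $\R^k$ as an affine section, and no algorithm decides membership in this cone. Consequently the invariance kernel of a half-space can be just as complicated for a nilpotent linear system of order six. For nilpotent linear systems of order five, closed semialgebraic sets have semialgebraic kernels. A second theorem settles the analogues, for these cones, of Hilbert's theorem on sums of squares and of his seventeenth problem. It also shows that an arbitrarily small perturbation restores an algebraic certificate at every even order.

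The threshold has a simple cause. Brownian motion can follow any function $w$, so the question of sign is a variational problem in which $w$ is free. Up to order five, the values of $w$ at different interior times do not interact. At order six the terms $\int_0^1(\int_0^sw^i)\,w^j(s)\,ds$ appear. The obvious penalty that forces one component of $w$ to be the primitive of another has order eight, and our main step is to replace it by a penalty of order six. Polynomial differential equations can then be imposed on $w$, and with them integrality.

Several ingredients are borrowed. Detecting integers by trigonometric functions and by differential equations goes back to Richardson \cite{ri} and Adler \cite{ad}. We use the Davis--Putnam--Robinson--Matiyasevich theorem and Skolem's reduction to quadratic equations (see \cite{ma}). Convex sets with arbitrary sections were constructed by Grza\'slewicz \cite{gr}. Attainable sets that are not subanalytic appear in \cite{ls}, and nonnegative polynomials are related to nilpotent control systems in \cite{ag}. Our approximate certificate follows the idea of P\'olya's theorem \cite{po} and has a counterpart for graphs in \cite{lsz}. Positivity is known to be undecidable for graph densities \cite{hn}, tensor products of free algebras \cite{msz} and symmetric functions \cite{ds}. For stochastic Taylor polynomials we know of no earlier classification beyond order two.

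\section{Main Theorems}
Put $W^0_t=t$. For a word $I=(i_1,\ldots,i_j)$ in the letters $0,1,\ldots,d$, let
\[
J_I(t)=\int_{0<s_1<\cdots<s_j<t}\circ\, dW^{i_1}_{s_1}\cdots\circ dW^{i_j}_{s_j},\qquad J_\emptyset=1 .
\]
The {\em order} $\|I\|$ is the length of $I$ plus the number of its zeros. A {\em form of order $m$} is a process $F_t=\sum_{\|I\|=m}a_IJ_I(t)$, which we identify with its array of coefficients. Then $F_t$ has the law of $t^{m/2}F_1$. By the shuffle formula, the product of forms of orders $m$ and $m'$ is a form of order $m+m'$, and $\int_0^tF_s\,ds$ is a form of order $m+2$. Both operations preserve rationality of the coefficients. We set
\[
\PR_{d,m}=\{F\mbox{ of order }m:\ F_1\geq0\ \ P\mbox{-a.s.}\},
\]
and we write $\SR_{d,m}$ for the support of the law of $(J_I(1))_{\|I\|\leq m}$. When $m$ is odd, the symmetry $W\to-W$ shows that the elements of $\PR_{d,m}$ vanish almost surely.

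\begin{definition}
A set $C\subset\R^k$ is a {\em section} of a set $\PR$ if $C=\Lambda^{-1}(\PR)$ for some affine map $\Lambda$. It is a {\em rational section} if $\Lambda$ can be chosen with rational coefficients. We call $C$ {\em effective} if it is defined by a recursively enumerable family of non-strict affine inequalities with integer coefficients.
\end{definition}

\noindent If $C$ is compact and not empty, $\Lambda$ is necessarily injective. For semialgebraic sets and the Tarski--Seidenberg theorem we refer to \cite{bcr}.

\begin{theorem}\label{main}
a) Let $d\geq1$. The set $\SR_{d,m}$ is semialgebraic if and only if $m\leq5$. For even $m$, the cone $\PR_{d,m}$ is semialgebraic if and only if $m\leq4$.\\
b) A compact convex set is a rational section of $\PR_{d,6}$ for some $d$ if and only if it is effective.\\
c) For every $k$ there is a $d$ such that every compact convex subset of $\R^k$ is a section of $\PR_{d,6}$.\\
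d) There is a $d$ such that no algorithm decides whether a form with rational coefficients belongs to $\PR_{d,6}$.\\
e) Assertions b), c) and d) remain true when the family $(\PR_{d,6})_{d\geq1}$ is replaced by the family $(\PR_{1,m})_{m\geq1}$.
\end{theorem}

\noindent To state the consequence for invariance, consider the linear system
\begin{equation}\label{lin}
dX_t=A_0X_t\,dt+\sum_{i=1}^dA_iX_t\circ dW^i_t,\qquad X_0=x .
\end{equation}
Put $A_I=A_{i_j}\cdots A_{i_1}$. We call (\ref{lin}) {\em nilpotent of order $m$} if $A_I=0$ whenever $\|I\|>m$.

\begin{corollary}\label{kernel}
a) If (\ref{lin}) is nilpotent of order five and $K$ is closed and semialgebraic, then $\Inv(K)$ is semialgebraic. For rational data, inequalities defining it can be computed.\\
b) For every $k$ there are a nilpotent system (\ref{lin}) of order six, with integer matrices, and a half-space $K$ with the following properties. Every compact convex subset of $\R^k$ is a section of $\Inv(K)$. No algorithm decides, for rational $x$, whether $x\in\Inv(K)$, nor whether $X^x$ leaves $K$ immediately.
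\end{corollary}

\noindent We turn to certificates. Let $\Delta_j=\{0<s_1<\cdots<s_j<1\}$; an integral over $\Delta_0$ is its integrand.

\begin{definition}
A random variable is {\em manifestly nonnegative} if it is a finite sum of integrals $\int_{\Delta_j}p\,ds$, $j\geq0$, where $p$ is a polynomial in finitely many of the $J_I(s_1),\ldots,J_I(s_j),J_I(1)$ that is nonnegative for all real values of its arguments. It is a {\em sum of integrated squares} if each $p$ can be taken to be a square.
\end{definition}

Let $G$ be the free nilpotent group of step $m$ over $\R^d$, and let $\WW_s\in G$ be the Stratonovich signature of $W$ on $[0,s]$ (see \cite{fv}). Thus $\langle\WW_s,I\rangle=J_I(s)$ for the words $I$ without zeros of length at most $m$. We use exponential coordinates on $G$, relative to a basis of iterated brackets, and give weight $j$ to the coordinate of a bracket of length $j$. These coordinates are polynomials in the $\langle g,I\rangle$, and conversely. The coordinates of $\WW_s$ of weight one and two are $W_s$ and the vector $L_s$ of L\'evy areas. With $|g|$ the Euclidean norm of the coordinates, we put, for even $m$,
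\[
\rho(g)=1+|g|^m,\qquad H=\rho(\WW_1)+\int_0^1\rho(\WW_s)\,ds .
\]

\begin{theorem}\label{cert}
Let $d\geq1$ and let $m\geq2$ be even.\\
a) A form of order four belongs to $\PR_{d,4}$ if and only if
\begin{equation}\label{four}
F_1=\int_0^1|AW_s+BW_1|^2ds+|A'L_1+\theta(W_1)+b|^2+\psi(W_1),
\end{equation}
where $A,B,A'$ are matrices, $b$ is a vector, $\theta$ is a vector of quadratic forms, and $\psi$ is an even nonnegative polynomial of degree at most four.\\
b) $F_1$ is a sum of integrated squares for every $F\in\PR_{d,m}$ if and only if $m=2$, or $m=4$ and $d\leq2$.\\
c) $F_1$ is a quotient of two manifestly nonnegative variables for every $F\in\PR_{d,m}$ if and only if $m\leq4$.\\
d) A form $F$ of order $m$ belongs to $\PR_{d,m}$ if and only if $F_1+\varepsilon H$ is manifestly nonnegative for every $\varepsilon>0$. In that case a single integral over $\Delta_N$ suffices, with $N=O(1/\varepsilon)$ as $\varepsilon\searrow0$.
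\end{theorem}

\begin{remark}
Let $F$ have order $m$. Suppose that $P[F_t+R_t\geq0]\to1$ and that $t^{-m/2}R_t\to0$ in probability, as $t\searrow0$. Then $t^{-m/2}(F_t+R_t)$ converges in law to $F_1$, so that $F\in\PR_{d,m}$. Hence (\ref{four}) is the fourth order version of Lemma 2.1 of \cite{bqrt}.
\end{remark}

\begin{remark}
Let $\mathcal H\subset\{1,2,\ldots\}$ be recursively enumerable and not recursive. The interval $[0,1-\sum_{j\in\mathcal H}2^{-j}]$ is effective. By Theorem \ref{main} b), there are rational forms $F,F'$ of order six for which the best constant $c$ in the almost sure inequality $cF'_t\leq F_t$ is not a computable number.
\end{remark}

\begin{remark}
The dimensions in Theorem \ref{main} c) and d), and the orders in e), are large, and we have not estimated them. For small $d$ we do not know whether membership in $\PR_{d,6}$ is decidable.
\end{remark}

\noindent We need three lemmas. The first one turns the problem into a deterministic one. A {\em relaxed path} is a pair $(\gamma,g)$, where $\gamma:[0,1]\to G$ is bounded and measurable and $g\in G$. An {\em integral functional} is a finite sum
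\begin{equation}\label{phi}
\Phi(\gamma,g)=\sum_j\int_{\Delta_j}p_j(\gamma_{s_1},\ldots,\gamma_{s_j};g)\,ds ,
\end{equation}
where the $p_j$ are polynomials. They may be vector valued and may also depend polynomially on $s$. A piecewise linear path in $\R^d$ defines a relaxed path, made of its running signature and of the final value of that signature.

\begin{lemma}\label{relax}
i) If $\|I\|\leq m$ and $I$ has $j$ zeros, then
\[
J_I(1)=\int_{\Delta_j}p(\WW_{s_1},\ldots,\WW_{s_j};\WW_1)\,ds,
\]
where $p$ is a rational polynomial on $G^{j+1}$, homogeneous of weight $\|I\|-2j$.\\
ii) The support of the law of $\Phi(\WW,\WW_1)$ is the closure of the set of values of $\Phi$ on relaxed paths. It is also the closure of the set of its values on piecewise linear paths with rational vertices.
\end{lemma}

\dem
i) Write $I=I_0\,0\,I_1\cdots0\,I_j$, where the words $I_l$ have no zeros, and put $s_0=0$, $s_{j+1}=1$. Then
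\[
J_I(1)=\int_{\Delta_j}\prod_{l=0}^j\langle\WW_{s_l}^{-1}\WW_{s_{l+1}},I_l\rangle\,ds .
\]
For piecewise linear paths this follows from Fubini's theorem and Chen's identity. It extends to $W$ by the Wong--Zakai approximation.

ii) By the support theorem (\cite{sv}; see \cite[Chapter 13]{fv} for the signature), the signatures of piecewise linear paths lie in the support of $\WW$ for the uniform topology. Moreover $(\WW,\WW_1)$ is almost surely a relaxed path. So it is enough to approximate $\Phi(\gamma,g)$ by values on piecewise linear paths; their vertices can then be made rational by continuity.

By dominated convergence we may assume that $\gamma$ is a step function. By Chow's theorem, every element of $G$ is the signature of a piecewise linear path \cite[Chapter 7]{fv}. We can therefore move from the identity through the successive values of $\gamma$ and finally to $g$, making each move in time $\varepsilon$ and resting in between. As $\varepsilon\to0$ these signatures stay bounded and converge to $\gamma$ almost everywhere.
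\cq

\begin{lemma}\label{five}
Let $m=5$. Let $Z$ be the random vector made of $\WW_1$, of $y_1=\int_0^1(2s-1)W_s\,ds$, and of the integrals $\int_0^1\mu(\WW_s)\,ds$, where $\mu$ runs through the monomials of weight $1$, $2$ or $3$. Among the latter are the entries of $y_0=\int_0^1W_s\,ds$ and of the symmetric matrix $Y=\int_0^1W_sW_s^*\,ds$. Then\\
i) each $J_I(1)$ with $\|I\|\leq5$ is a rational polynomial in $Z$;\\
ii) the support of $Z$ is defined by the single matrix inequality
\begin{equation}\label{bessel}
Y-y_0y_0^*-3y_1y_1^*\geq0 .
\end{equation}
\end{lemma}

\dem
i) We use Lemma \ref{relax} i). The case $j=0$ is clear. If $j=1$, then $p$ has weight at most three. If $j=2$, then $p$ is constant or linear in $W_{s_1},W_{s_2},W_1$, and its integral is an affine function of $y_0,y_1,W_1$.

ii) Inequality (\ref{bessel}) is Bessel's inequality for the orthonormal functions $1$ and $\sqrt3(2s-1)$. Conversely, let $z$ be a point satisfying it, and let $Y_0$ be the left hand side of (\ref{bessel}). Take $g$ as prescribed by $z$. Let $\phi=(\phi_1,\ldots,\phi_d)$ be orthonormal polynomials in $L^2[0,1]$ that are orthogonal to $1$ and $s$. Let $\gamma_s$ have the component
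\[
y_0+3(2s-1)y_1+Y_0^{1/2}\phi(s)
\]
in weight one, the prescribed mean as constant component in weight two, and $0$ in higher weights. Then $(\gamma,g)$ produces all the entries of $z$, except possibly the integrals of the monomials of weight three.

Let $u(h)$ be the vector of these monomials at $h\in G$. They are linearly independent, so $u(G)$ spans the whole space. Let $r\cdot h$ be obtained by multiplying the coordinates of weight $j$ by $r^j$. Then $u(r\cdot h)=r^3u(h)$ for every real $r$. Hence the remaining discrepancy can be written as $u(h_1)+\cdots+u(h_l)$. Replace $\gamma$ by $\varepsilon^{-1}\cdot h_1,\ldots,\varepsilon^{-1}\cdot h_l$ on $l$ disjoint intervals of length $\varepsilon^3$. The new relaxed path produces $z+O(\varepsilon)$, and Lemma \ref{relax} ii) applies.
\cq

\noindent The third lemma contains the construction at order six.

\begin{lemma}\label{six}
Let $\nu>k$, let $\Pi\in\Z[n_1,\ldots,n_\nu]$, and put
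\[
\ell_c(n)=c_1n_1+\cdots+c_kn_k+n_{k+1},\qquad c\in\R^k,\ n\in\R^\nu .
\]
Let $C\subset\R^k$ be bounded, and suppose that $\ell_c(n)\geq1$ for all $c\in C$ and all integer zeros $n$ of $\Pi$. Then there are a dimension $d$ and a rational affine map $c\mapsto F^c$ into the forms of order six such that\\
i) $F^c\in\PR_{d,6}$ if $c\in C$;\\
ii) $F^c\notin\PR_{d,6}$ if $\ell_c(n)<0$ for some integer zero $n$ of $\Pi$;\\
iii) $F^c_1=\Psi_c(W)$, where $\Psi_c(W)$ is a combination, with coefficients rational and affine in $c$, of integrals over $\Delta_0,\Delta_1,\Delta_2$ of monomials in the $s_j$, $W_{s_j}$ and $W_1$ that have even total degree in $W$.
\end{lemma}

\dem
We work with two kinds of unknowns: {\em scalars}, and bounded measurable {\em functions} of $s\in[0,1]$. In the end each real unknown will receive its own component $W^i$. A scalar will become $W^i_1$, and a function will become $s\mapsto W^i_s$. The constants implied by $\lesssim$ depend only on $\Pi$ and $C$.

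\medskip
\noindent{\em Step 1: a system of equations.}
Let $D=\max(1,\deg\Pi)$. Take real scalars $\alpha=(\alpha_1,\ldots,\alpha_\nu),\beta,\delta,\omega,\chi$, and write $\alpha_0=\beta$. Take functions $v,\xi,y$ with values in $\mathbb C^{\nu+1}$, indexed by $j=0,\ldots,\nu$ and regarded as real vectors. Let $z$ be the list of all these real unknowns. Let $f(s,z)$ be the vector of real polynomials given by
\begin{equation}\label{f}
\begin{array}{c}
\beta v_j-i\omega\alpha_j(\beta+\xi_j)\quad(0\leq j\leq\nu),\qquad y-sv,\\[1mm]
\beta^D\Pi(\alpha/\beta),\qquad\delta-\beta^{D+2},\qquad(\omega-6)^2+\chi^2-1 .
\end{array}
\end{equation}
Each integer zero $n$ of $\Pi$ yields a solution of $f=0$. Indeed, put $n_0=1$ and
\begin{equation}\label{exact}
\begin{array}{c}
\beta=(1+|n|)^{-1},\quad\alpha=\beta n,\quad\delta=\beta^{D+2},\quad\omega=2\pi,\quad\chi=\sqrt{1-(2\pi-6)^2},\\[1mm]
\xi_j(s)=\beta\,(\exp(2\pi in_js)-1),\qquad v=\xi',\qquad y=sv .
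\end{array}
\end{equation}
All real coordinates of this solution are bounded by $7$, whatever $n$ is.

\medskip
\noindent{\em Step 2: reduction to even quadratic equations.}
To each monomial $\mu$ in $(s,z)$ of degree at most $\deg f$ we attach an unknown $[\mu]$. If $\mu$ is a coordinate of $z$, then $[\mu]=\mu$. The unknown $e=[1]$ is a new scalar, and all the other $[\mu]$ are new functions. We add one more function as a slack variable. Let $U$ be the vector of all unknowns, and $\lambda$ the vector of the scalars among them. Let $\bar f(U)$ be the linear map obtained from $f$ by writing $[\mu]$ in place of $\mu$. Let $q(s,U)$ be the vector with entries
\[
e^2-1,\qquad e[s]-s,\qquad e[\mu\mu']-[\mu][\mu'],\qquad e\bar f(U),\qquad|U|^2-R^2,
\]
where $\deg\mu\mu'\leq\deg f$. Each entry is a rational quadratic form in $U$ plus a rational affine function of $s$. We fix the integer $R\geq1$ so large that every solution (\ref{exact}) extends to a solution of $q=0$, by taking $[\mu]=\mu(s,z)$ and adjusting the slack variable.

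Let $s\in[0,1]$, $|U|\leq2R$ and $e\geq0$. Then $|e-1|\leq|e^2-1|\leq|q|$, hence $|[s]-s|\lesssim|q|$. Induction on the degree gives $|[\mu]-\mu(s,z)|\lesssim|q|$ for all $\mu$. As also $|\bar f(U)|\lesssim|q|$, we obtain $|f|\lesssim|q|$ in this region. On the other hand,
\begin{equation}\label{large}
|q|\geq\tfrac34|U|^2\qquad\mbox{if }|U|>2R .
\end{equation}
Since $f$ is affine in $(v,\xi,y)$, the two estimates together give
\begin{equation}\label{fq}
|f(s,z)|\lesssim|q(s,U)|\qquad\mbox{whenever }|\lambda|\leq2R\mbox{ and }e\geq0 .
\end{equation}
For the entry $y-sv$ no restriction is needed:
\begin{equation}\label{yq}
|y-sv|\lesssim|q(s,U)|\qquad\mbox{for all }U .
\end{equation}
Indeed, both sides are even in $U$, so we may assume $e\geq0$, and for $|U|>2R$ we use $|y-sv|\leq2|U|$ and (\ref{large}).

\medskip
\noindent{\em Step 3: a penalty of order six.}
Let $x(s)=\int_0^sv(r)\,dr$ and
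\[
\eta^2=\int_0^1|x-\xi|^2ds+|x(1)|^2+\int_0^1|q(s,U(s))|^2ds .
\]
We cannot use $\eta^2$ itself, because $\int|x|^2ds$ has order eight. Consider instead
\[
Q=\int_0^1\Big(|x-\xi|^2-2\langle x-\xi,\,y-sv\rangle\Big)ds .
\]
Its two terms of order eight form an exact derivative: $|x|^2+2s\langle x,v\rangle=(s|x|^2)'$. Therefore
\begin{equation}\label{Q}
Q=|x(1)|^2+\int_0^1\Big(|\xi|^2+2\langle\xi,y\rangle-2s\langle\xi,v\rangle-2\langle x,\xi+y\rangle\Big)ds .
\end{equation}
By its definition, $2Q\geq\int|x-\xi|^2ds-4\int|y-sv|^2ds$. In view of (\ref{yq}), there is an integer $M$ such that, for all values of the unknowns,
\begin{equation}\label{E}
\mathcal E:=2Q+|x(1)|^2+M\int_0^1|q(s,U(s))|^2ds\ \geq\ \eta^2 .
\end{equation}
On the extended solutions (\ref{exact}) we have $x=\xi$, $x(1)=0$ and $q=0$, hence $\mathcal E=0$.

\medskip
\noindent{\em Step 4: the term that depends on $c$.}
Let $\Gamma_c=\delta^2\beta\,\ell_c(\alpha)$. This is a quartic form in $\lambda$. We claim that
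\begin{equation}\label{claim}
\max(-\Gamma_c,0)\lesssim\eta^2\qquad\mbox{for all }c\in C .
\end{equation}
If $|\lambda|>2R$, then (\ref{large}) holds for every $s$, and $|\Gamma_c|\lesssim|\lambda|^4\lesssim\eta^2$. So let $|\lambda|\leq2R$. Since $\Gamma_c$ and $\eta$ are even in $U$, we may assume $e\geq0$. By (\ref{fq}), every entry of (\ref{f}) then has $L^2$ norm $\lesssim\eta$.

Let $\kappa\in(0,1)$ be a small constant, and suppose first that $\eta<\kappa|\beta|^{D+2}$. In particular $\beta\neq0$. The implied constants in this case do not depend on $\kappa$, and we use freely that $|\beta|\leq2R$. Put $\zeta_j=\beta+x_j$ and $\omega_j=\omega\alpha_j/\beta$. Then
\[
\zeta_j'-i\omega_j\zeta_j=\big(v_j-i\omega_j(\beta+\xi_j)\big)-i\omega_j(x_j-\xi_j)
\]
has $L^1$ norm $\lesssim\eta/|\beta|$. Multiply by $\exp(-i\omega_js)$ and integrate. As $\zeta_j(0)=\beta$ and $|\zeta_j(1)-\beta|\leq\eta$, we get $|\beta|\,|\exp(-i\omega_j)-1|\lesssim\eta/|\beta|$, that is,
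\[
\operatorname{dist}(\omega_j,2\pi\Z)\lesssim\eta/\beta^2,\qquad0\leq j\leq\nu .
\]
For small $\kappa$ the last entry of (\ref{f}) gives $\omega_0=\omega\in[4,8]$. Hence $|\omega-2\pi|\lesssim\eta/\beta^2$. It follows that some $n\in\Z^\nu$ satisfies
\[
|\alpha/\beta-n|\lesssim\eta/|\beta|^3\leq\kappa|\beta|^{D-1}\lesssim\kappa .
\]
On the segment from $\alpha/\beta$ to $n$ we have $|\nabla\Pi|\lesssim|\beta|^{1-D}$. Moreover $|\Pi(\alpha/\beta)|\lesssim\eta|\beta|^{-D}\lesssim\kappa$. Thus
\[
|\Pi(n)|\lesssim\kappa,\qquad|\ell_c(\alpha/\beta)-\ell_c(n)|\lesssim\kappa .
\]
We fix $\kappa$ so small that both quantities are less than $1$. Then the integer $\Pi(n)$ is zero, so $\ell_c(n)\geq1$ and $\Gamma_c=\delta^2\beta^2\ell_c(\alpha/\beta)\geq0$.

There remains the case $\eta\geq\kappa|\beta|^{D+2}$, with $\kappa$ now fixed. Here $|\delta|\leq|\beta|^{D+2}+|\delta-\beta^{D+2}|\lesssim\eta$, so $|\Gamma_c|\lesssim\eta^2$. This proves (\ref{claim}).

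\medskip
\noindent{\em Step 5: the form.}
By (\ref{E}) and (\ref{claim}), there is an integer $M'$ such that $\Psi_c=M'\mathcal E+\Gamma_c$ is nonnegative for all $c\in C$ and all values of the unknowns. If $\ell_c(n)<0$ for an integer zero $n$, then $\Psi_c=\delta^2\beta^2\ell_c(n)<0$ on the corresponding solution (\ref{exact}).

Now substitute the components of $W$ as announced. Each entry of $q$ is the value at $t=1$ of a quadratic form in $(W_s,W_t)$ plus a linear form in $(s,t)$. So $\int|q|^2ds$ comes from a form of order six. The same holds for the terms $|x(1)|^2$, $\int s\langle\xi,v\rangle ds$ and $\int\langle x,\xi+y\rangle ds$ in (\ref{Q}). The other terms of (\ref{Q}), and $\Gamma_c$, come from forms of order four, which we multiply by $t$. This defines $F^c$ and gives iii). Assertion i) is immediate, and ii) follows from Lemma \ref{relax} ii).
\cq

\noindent{\bf Proof of Theorem \ref{main}.}
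\begin{itemize}
\item a): By Lemma \ref{five}, for $m\leq5$ the set $\SR_{d,m}$ is the closure of a polynomial image of the set (\ref{bessel}). So it is semialgebraic, and a rational description of it can be computed. A form belongs to $\PR_{d,m}$ exactly when $\sum a_Iy_I\geq0$ for all $y\in\SR_{d,m}$. Hence $\PR_{d,m}$ is semialgebraic too.

For $a,b>0$ consider the form of order six
\[
F^{a,b}_t=\int_0^t(at+bs)(W^1_s)^2ds-\Big(\int_0^tW^1_s\,ds\Big)^2 .
\]
If $\int_0^1(a+bs)^{-1}ds\leq1$, it is nonnegative by the Cauchy--Schwarz inequality. Otherwise it is negative on a relaxed path with first component $(a+bs)^{-1}$. Thus
\begin{equation}\label{log}
F^{a,b}\in\PR_{d,6}\quad\Longleftrightarrow\quad a\geq\frac b{\exp(b)-1}.
\end{equation}
A positive semialgebraic function cannot decay exponentially, so $\PR_{d,6}$ is not semialgebraic. Neither is $\SR_{d,m}$ for $m\geq6$, since $\PR_{d,6}$ is defined from it by one universal quantifier. For even $m>6$ we argue with $t^{(m-6)/2}F^{a,b}_t$.

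\item b): By Lemma \ref{relax} ii), a form is nonnegative if and only if it is so along all piecewise linear paths with rational vertices. Each such path gives a computable rational linear inequality on the coefficients. Hence rational sections of any $\PR_{d,m}$ are effective.

Conversely, let the compact set $C$ be defined by the inequalities $\langle a,c\rangle+a_0\geq0$, where $(a,a_0)$ runs through a recursively enumerable set $E\subset\Z^{k+1}$. The set
\[
E'=\{(ja,\,ja_0+1):\ (a,a_0)\in E,\ j\geq1\}
\]
is recursively enumerable. The affine functions it defines are all at least $1$ on $C$, and at each $c\notin C$ one of them is negative. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{ma}, every recursively enumerable subset of $\Z^{k+1}$ is the projection, on the first $k+1$ coordinates, of the set of integer zeros of an integer polynomial. Let $\Pi$ be such a polynomial for $E'$. Lemma \ref{six} gives $C=\{c:F^c\in\PR_{d,6}\}$.

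\item b) $\Rightarrow$ c): We build an effective convex set with the universal property of \cite{gr}. Let $B_1,B_2,\ldots$ be a computable list of the closed rational half-spaces of $\R^k$. For $\epsilon=(\epsilon_i)_{i\geq1}$ with $\epsilon_i\in\{0,1\}$, put
\[
\theta_\epsilon=\sum_{i\geq1}2\epsilon_i3^{-i},\qquad C_\epsilon=[0,1]^k\cap\bigcap_{\epsilon_i=1}B_i .
\]
Every compact convex subset of the cube is some $C_\epsilon$. Let $T\subset\R^{k+2}$ be the set of all $(\theta_\epsilon,\theta_\epsilon^2,c)$ with $c\in C_\epsilon$. Let $T_j$ be the set of all $(\theta,\theta^2,c)$ with $0\leq\theta-\theta_\epsilon\leq3^{-j}$ and $c\in C_\epsilon$ for some $\epsilon$ that vanishes after the index $j$. The sets $T_j$ are compact and semialgebraic, and they decrease to $T$.

By Tarski's decision procedure, we can enumerate the closed rational half-spaces that contain some $T_j$. Among them are all those that contain $T$ in their interior. Their intersection is therefore the compact set $\operatorname{conv}T$. By b), this set is a section of some $\PR_{d,6}$. Since $\theta\mapsto\theta^2$ is strictly convex and $\epsilon\mapsto\theta_\epsilon$ is injective, $(\theta_\epsilon,\theta_\epsilon^2,c)\in\operatorname{conv}T$ holds if and only if $c\in C_\epsilon$. So each $C_\epsilon$ is a section of this one cone. An affine change of $c$ handles sets that are not contained in the cube.

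\item b) $\Rightarrow$ d): Let $\mathcal H\subset\{1,2,\ldots\}$ be recursively enumerable and not recursive. The set
\[
C=\Big\{c\in[0,1]^2:\ c_2-\frac{2c_1}j+\frac1{j^2}\geq\frac1{j^2(j+1)^2}\ \mbox{ for all }j\in\mathcal H\Big\}
\]
is effective. It contains $(1/i,1/i^2)$ if and only if $i\notin\mathcal H$. By b), $C=\Lambda^{-1}(\PR_{d,6})$ for one fixed rational map $\Lambda$. An algorithm for $\PR_{d,6}$ would thus decide $\mathcal H$.

\item e): It is enough to transfer Lemma \ref{six} to a real Brownian motion $B$. Let $Y^j_s=\int_0^sB_r^{2j-1}dr$ for $1\leq j\leq d$. These are forms of odd order. By Lemma \ref{six} iii), each term of $\Psi_c(Y)$ is the value at time $1$ of a form of even order in $B$. After multiplication by powers of $t$, all these forms have the same order. As $\Psi_c$ is continuous for the uniform norm, it remains to check that $Y$, like $W$, has full support among the continuous paths starting at $0$.

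The curve $r\mapsto(r,r^3,\ldots,r^{2d-1})$ lies in no half-space, because a nonzero odd polynomial is unbounded in both directions. So its convex hull is $\R^d$. Every piecewise linear path starting at $0$ is therefore a uniform limit of paths $(\int_0^\cdot h^{2j-1}dr)_{j\leq d}$, where the $h$ are rapidly oscillating step functions. The map from $h$ to this path is continuous on $L^{2d-1}[0,1]$, and $B$ has full support in that space.
\end{itemize}
\cq

\noindent{\bf Proof of Corollary \ref{kernel}.}
For a nilpotent system, $X^x_t=\sum_IJ_I(t)A_Ix$ is a finite sum.
\begin{itemize}
\item a): By scaling, and because $K$ is closed, $x\in\Inv(K)$ if and only if
\[
\sum_{\|I\|\leq5}r^{\|I\|}y_IA_Ix\in K\qquad\mbox{for all }r\geq0\mbox{ and }y\in\SR_{d,5}.
\]
Quantifier elimination gives the result.

\item b): Choose $d$ so large that Theorem \ref{main} c) and d) both hold. The state space is the set of arrays $x=(x_I)_{\|I\|\leq6}$. Let $(A_ix)_I=x_{iI}$, read as $0$ if $\|iI\|>6$, and let $K=\{x_\emptyset\geq0\}$. This system is nilpotent of order six, and $(A_Ix)_\emptyset=x_I$. If $x$ is the array of a form $F$ of order six, then $(X^x_t)_\emptyset=F_t$. Thus $x\in\Inv(K)$ if and only if $F\in\PR_{d,6}$. If $F\notin\PR_{d,6}$, then $P[F_t<0]$ is a positive constant for $t>0$, and by Blumenthal's law $X^x$ almost surely leaves $K$ immediately.
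\end{itemize}
\cq

\noindent{\bf Proof of Theorem \ref{cert}.}
By Lemma \ref{relax} i), $F_1=\Phi(\WW,\WW_1)$ with $\Phi$ as in (\ref{phi}). Here $0\leq j\leq m/2$, and $p_j$ has weight $m-2j$ and does not depend on $s$.
\begin{itemize}
\item a): Clearly (\ref{four}) is sufficient. Let $F\in\PR_{d,4}$. As $p_2$ is a constant, $F_1=\int_0^1p(\WW_s;\WW_1)\,ds$ with $p=p_0+p_1+p_2/2$. Lemma \ref{relax} ii), applied to constant $\gamma$, gives $p(h;g)\geq0$ on $G^2$.

Let $x$ be the component of weight one of $h$, and let $y,L$ be the components of weight one and two of $g$. Counting weights, we see that $p$ is affine in all the other coordinates. Being nonnegative, it does not depend on them. Hence
\[
p=\langle Sx,x\rangle+2\langle x,Ty\rangle+\langle S'L,L\rangle+2\langle L,\theta_0(y)+b_0\rangle+\psi_0(y),
\]
where $S,S'$ are symmetric, $\theta_0$ is a vector of quadratic forms, and $\psi_0$ is even of degree at most four. Since $p\geq0$, the matrices $S$ and $S'$ are positive semidefinite, and $Ty$ and $\theta_0(y)+b_0$ lie in their respective ranges for all $y$. Completing the squares gives (\ref{four}), with $\psi(y)=\min_{x,L}p\geq0$.

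\item c): For $m=2$ and $m=4$, $F_1$ is itself manifestly nonnegative, by \cite[Lemma 2.1]{bqrt} and by a). For $m\geq6$ consider the forms $t^{(m-6)/2}F^{a,a}_t$. By (\ref{log}), they are nonnegative exactly when $a\geq\log2$. Suppose that, for $a=\log2$,
\begin{equation}\label{artin}
V\,F_1^{a,a}=V'\quad\mbox{with }V,V'\mbox{ manifestly nonnegative and }V\neq0 .
\end{equation}
Fix the number of terms in $V$ and $V'$, and the arguments and degrees of their polynomials. Let $\Theta$ be the set of $a>0$ for which an identity (\ref{artin}) of this shape exists.

By the shuffle formula, $V$ and $VF^{a,a}_1-V'$ are combinations of finitely many $J_I(1)$. Their coefficients are rational polynomials in $a$ and in the unknown coefficients. By Lemma \ref{relax} ii), the almost sure vanishing of such a combination is a system of rational linear equations. The Tarski--Seidenberg theorem shows that $\Theta$ is a finite union of points and intervals whose finite endpoints are algebraic numbers.

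A nonconstant variable in a finite sum of Wiener chaoses has no atoms \cite{sh}. So $V>0$ almost surely in (\ref{artin}), and $\Theta\subset[\log2,\infty)$. Then $\log2$ is an endpoint of $\Theta$, which contradicts its transcendence.

\item b): The case $m=2$ is \cite[Lemma 2.1]{bqrt}, and $m\geq6$ is excluded by c). Let $m=4$. If $d\leq2$, the polynomial $\psi$ in (\ref{four}) is a sum of squares by Hilbert's theorem \cite{hi}. For $d\geq3$ we use the quartic
\[
w^4+a^2b^2+b^2c^2+c^2a^2-4abcw ,
\]
which is nonnegative and not a sum of squares \cite{cl}. Substituting $(a,b,c,w)=(x_1+1,x_1-1,x_2,x_3)$ gives the even polynomial
\[
\psi(x)=x_3^4+(x_1^2-1)^2+2x_2^2(x_1^2+1)-4(x_1^2-1)x_2x_3 .
\]
It is not a sum of squares, since its homogenization is the above quartic in other linear coordinates. Now $\psi(W_1)=F_1$ for some $F\in\PR_{d,4}$. If this were a sum of integrated squares, Lemma \ref{relax} would give the same identity along the paths $s\mapsto sx$. Then $\psi(x)$ would be a sum of integrals $\int_{\Delta_j}r(s,x)^2ds$ with $r$ polynomial. Each of them has a positive semidefinite Gram matrix in the monomials of $x$, and so is a sum of squares. This is a contradiction.

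\item d): Sufficiency follows by letting $\varepsilon\to0$. Let $F\in\PR_{d,m}$ and $N\geq m$. For $g_1,\ldots,g_N,g\in G$ put
\[
u_N=\sum_j\frac1{j!}\binom Nj^{-1}\sum_{i_1<\cdots<i_j}p_j(g_{i_1},\ldots,g_{i_j};g),
\qquad
\rho_N=\rho(g)+\frac1N\sum_{i=1}^N\rho(g_i).
\]
Let $\gamma$ be equal to $g_i$ on the $i$-th interval of length $1/N$. Draw $j$ independent uniform indices in $\{1,\ldots,N\}$, and let $\tilde p_j$ be the value of $p_j$ at the corresponding points $g_i$, taken in increasing order of the indices. Let $\Omega_j$ be the event that the indices are distinct. Then
\[
\Phi(\gamma,g)=\sum_j\frac1{j!}E[\tilde p_j],\qquad u_N=\sum_j\frac1{j!}E[\tilde p_j\,|\,\Omega_j].
\]
We have $P[\Omega_j^c]\leq j^2/N$. Moreover $|p_j|$ is at most a constant times the sum of the values of $\rho$ at its arguments. Conditionally on $\Omega_j$, and also on $\Omega_j^c$, each drawn index is uniform. Hence $|u_N-\Phi(\gamma,g)|\leq c_F\rho_N/N$, with $c_F$ depending only on $F$. By Lemma \ref{relax} ii), $\Phi(\gamma,g)\geq0$. So the polynomial $u_N+\varepsilon\rho_N$ is nonnegative on $G^{N+1}$ as soon as $N\geq c_F/\varepsilon$.

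Finally, $j$ points chosen without replacement among $N$ independent uniform points of $[0,1]$ are again independent and uniform. Therefore
\[
F_1+\varepsilon H=N!\int_{\Delta_N}(u_N+\varepsilon\rho_N)(\WW_{s_1},\ldots,\WW_{s_N};\WW_1)\,ds ,
\]
which is the required representation.
\end{itemize}
\cq

\begin{thebibliography}{99}

\bibitem{abi} ABI JABER E., BOUCHARD B., ILLAND C. (2019)
{\em Stochastic invariance of closed sets with non-Lipschitz coefficients\/},
Stochastic Process. Appl. 129, pp. 1726-1748.

\bibitem{at} ABI JABER E., TAPPE S. (2026)
{\em Stochastic invariance in infinite dimension beyond Lipschitz coefficients\/},
arXiv:2602.18902.

\bibitem{ad} ADLER A. (1969)
{\em Some recursively unsolvable problems in analysis\/},
Proc. Amer. Math. Soc. 22, pp. 523-526.

\bibitem{ag} AGRACHEV A. (2024)
{\em ``Good Lie brackets'' for control affine systems\/},
J. Dyn. Control Syst. 30.

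\bibitem{au} AUBIN J.-P. (1991)
{\em Viability Theory\/}, Birkh\"auser.

\bibitem{bcr} BOCHNAK J., COSTE M., ROY M.-F. (1998)
{\em Real Algebraic Geometry\/}, Springer.

\bibitem{bqrt} BUCKDAHN R., QUINCAMPOIX M., RAINER C., TEICHMANN J. (2010)
{\em Another proof for the equivalence between invariance of closed sets with respect to stochastic and deterministic systems\/},
Bull. Sci. Math. 134, pp. 207-214.

\bibitem{cst} CHERIDITO P., SONER H.M., TOUZI N. (2005)
{\em Small time path behavior of double stochastic integrals and applications to stochastic control\/},
Ann. Appl. Probab. 15, pp. 2472-2495.

\bibitem{cl} CHOI M.D., LAM T.Y. (1977)
{\em Extremal positive semidefinite forms\/},
Math. Ann. 231, pp. 1-18.

\bibitem{df} DA PRATO G., FRANKOWSKA H. (2004)
{\em Invariance of stochastic control systems with deterministic arguments\/},
J. Differential Equations 200, pp. 18-52.

\bibitem{ds} DEBUS S., SCHABERT R. (2026)
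{\em Hilbert's 17th problem for symmetric functions: undecidability and a counterexample\/},
arXiv:2611.16690.

\bibitem{fv} FRIZ P., VICTOIR N. (2010)
{\em Multidimensional Stochastic Processes as Rough Paths\/},
Cambridge University Press.

\bibitem{gr} GRZA\'SLEWICZ R. (1981)
{\em A universal convex set in Euclidean space\/},
Colloq. Math. 45, pp. 41-44.

\bibitem{hn} HATAMI H., NORINE S. (2011)
{\em Undecidability of linear inequalities in graph homomorphism densities\/},
J. Amer. Math. Soc. 24, pp. 547-565.

\bibitem{hi} HILBERT D. (1888)
{\em \"Uber die Darstellung definiter Formen als Summe von Formenquadraten\/},
Math. Ann. 32, pp. 342-350.

\bibitem{ls} \L OJASIEWICZ S. Jr., SUSSMANN H.J. (1985)
{\em Some examples of reachable sets and optimal cost functions that fail to be subanalytic\/},
SIAM J. Control Optim. 23, pp. 584-598.

\bibitem{lsz} LOV\'ASZ L., SZEGEDY B. (2012)
{\em Random graphons and a weak Positivstellensatz for graphs\/},
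J. Graph Theory 70, pp. 214-225.

\bibitem{ma} MATIYASEVICH Yu. (1993)
{\em Hilbert's Tenth Problem\/}, MIT Press.

\bibitem{msz} MEHTA A., SLOFSTRA W., ZHAO Y. (2023)
{\em Positivity is undecidable in tensor products of free algebras\/},
arXiv:2312.05617.

\bibitem{po} P\'OLYA G. (1928)
{\em \"Uber positive Darstellung von Polynomen\/},
Vierteljschr. Naturforsch. Ges. Z\"urich 73, pp. 141-145.

\bibitem{ri} RICHARDSON D. (1968)
{\em Some undecidable problems involving elementary functions of a real variable\/},
J. Symbolic Logic 33, pp. 514-520.

\bibitem{sh} SHIGEKAWA I. (1980)
{\em Derivatives of Wiener functionals and absolute continuity of induced measures\/},
J. Math. Kyoto Univ. 20, pp. 263-289.

\bibitem{sv} STROOCK D.W., VARADHAN S.R.S. (1972)
{\em On the support of diffusion processes with applications to the strong maximum principle\/},
Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. III, pp. 333-359.

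\end{thebibliography}
\end{document}
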